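\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ep}{\epsilon}
\newcommand{\Zbar}{\overline{Z}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\assm}[1]{\textbf{A#1}}
\DeclareMathOperator{\trace}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{notation}{Notation}

\begin{document}

\title{Uniform linearization and simultaneous confidence tubes for the recursive conditional geometric median in Hilbert spaces}
\author{Claude}
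\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The averaged, kernel weighted stochastic gradient estimator of the conditional geometric median of a Hilbert valued response is considered. Cardot, C\'enac and Zitt proved that it is asymptotically normal at one fixed value of a real covariate, at a rate slower than $n^{-1/3}$. It is shown here, under weaker hypotheses, that the same estimator is asymptotically linear uniformly over compact sets of a $d$-dimensional covariate, for any smoothness $\beta$ and for kernels of any order. This gives the central limit theorem at the rate $n^{-\beta/(2\beta+d)}$ and the almost sure uniform rate $(\ln n/n)^{\beta/(2\beta+d)}$. For undersmoothing bandwidths, the law of the maximal deviation is approximated by means of an explicit Gaussian field, and a recursive bootstrap yields simultaneous confidence tubes with a polynomially small coverage error. A counterexample shows that the threshold imposed on the descent steps is sharp.
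\end{abstract}

\section{Introduction}

When many curves are recorded together with a few real covariates, one usually wants to know how a typical curve changes with these covariates. The conditional mean is a fragile answer, since a few aberrant curves can move it arbitrarily far. A robust substitute for the mean of a random variable $Y$ in a Hilbert space $H$ is its geometric median, the minimizer of $z\mapsto\E[\nrm{Y-z}-\nrm{Y}]$. It exists, and it is unique unless $Y$ lives on a line \citep{Kem87}. \citet{CCZ13} estimate it efficiently in one pass over the data with an averaged stochastic gradient algorithm. Moment bounds and confidence balls for this algorithm were obtained by \citet{God16} and \citet{CCG17}.

\medskip

Covariates were brought into the algorithm by \citet{CCZ12}, through kernel weights. Their main result is a central limit theorem for the averaged estimator of the conditional median $m(x)$ at a fixed point $x\in\R$. It requires a H\"older regularity $\beta\le1$ in the quadratic Wasserstein distance, inverse second moments around every point of $H$, and a bandwidth smaller than the optimal one. Non recursive kernel estimators are studied by \citet{CD07} and \citet{CL13} for multivariate responses. For functional responses and covariates, \citet{CC19} give a Bahadur representation and confidence sets, again at a fixed $x$. Statements at a fixed point do not allow inference on the shape of the map $x\mapsto m(x)$.

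\medskip

The closest uniform results for recursive estimators concern real responses. \citet{MPS09} obtain uniform rates, and a central limit theorem at the optimal bandwidth, for the averaged R\'ev\'esz estimator of the conditional mean, whose recursion is linear. \citet{CKW25} build bands for conditional quantiles that are simultaneous over quantile levels and design points. To do so they smooth the score in the algorithm, which makes the iterates monotone in the level. Bands for stochastic gradient methods based on reproducing kernels or on basis expansions are given by \citet{LSY23} and in \citet{VC26}.

\medskip

In this work we extend the theorem of \citet{CCZ12} to the whole map $x\mapsto m(x)$, without modifying their recursion. We also remove the restriction $\beta\le1$, reach the optimal bandwidth, and weaken the hypotheses. To our knowledge, the resulting confidence tubes are the first simultaneous ones for a conditional geometric median in infinite dimension, recursive or not.

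The difficulty is that the $n$th iterate is a composition of $n$ discontinuous maps. It has no usable modulus of continuity in $x$, so that bounds on a grid say nothing between the grid points. There is no monotonicity in $H$, and convexity is lost as well when the kernel takes negative values. We therefore apply concentration inequalities only to smooth functions of the data, never to the iterates. On the event where these inequalities hold, a deterministic argument controls all the trajectories at once.

\medskip

Section 2 contains the hypotheses and the results. Section 3 treats a location and scale model and states the counterexample on the descent steps. All the proofs are in Section 4.

\section{Notation, hypotheses and main results}

Let $H$ be a separable Hilbert space and let $(X_n,Y_n)_{n\ge1}$ be independent copies of a pair $(X,Y)\in\R^d\times H$. We write $p$ for the density of $X$, $\mu_x$ for the law of $Y$ given $X=x$, and $m(x)$ for the geometric median of $\mu_x$. For $v\ne0$ put
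\[
U(v)=\frac{v}{\nrm v},\qquad A(v)=\frac{\Id-U(v)\otimes U(v)}{\nrm v},
\]
where $(a\otimes b)u=\scal{b,u}a$, and let $U(0)=0$. Given a kernel $K$, set $K_t(u)=t^{-d}K(u/t)$. Up to a shift of the indices, the algorithm of \citet{CCZ12} and its average are
\begin{equation}\label{algo}
Z_{n+1}(x)=Z_n(x)+\gamma_nK_{h_n}(X_n-x)\,U(Y_n-Z_n(x)),\qquad \Zbar_n(x)=\frac1n\sum_{k=1}^nZ_k(x).
\end{equation}
The starting values $Z_1(x)$ are jointly measurable and bounded by a constant, and they may depend on the whole sample. The probability space is complete, so that suprema over $x$ are measurable. Throughout,
\begin{equation}\label{steps}
\gamma_n=c_\gamma n^{-\gamma},\qquad h_n=c_hn^{-h}\ln^{\nu}(n+1),\qquad 0<dh<\gamma<1,\quad \nu\ge0,
\end{equation}
with $c_\gamma,c_h>0$, and $N_n=nh_n^d$ is the effective sample size.

Fix a compact set $\X\subset\R^d$, and let $\X_r$ be its closed $r$-neighbourhood, for some $r\in(0,1]$. Regularity in $x$ is measured with the truncated Wasserstein distance
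\[
\mathcal W(\mu,\mu')=\inf\big\{\E\min(1,\nrm{Y-Y'}):\ Y\sim\mu,\ Y'\sim\mu'\big\},
\]
which metrizes weak convergence and requires no moment. Our assumptions are the following.
\begin{itemize}
\item[\textbf{A1.}] For $x\in\X$, the law $\mu_x$ has no atom and is not carried by a line.
\item[\textbf{A2.}] The density $p$ is positive on $\X_r$ and, for some $b>0$,
\[
|p(x)-p(x')|+\mathcal W(\mu_x,\mu_{x'})\le C|x-x'|^b,\qquad x,x'\in\X_r.
\]
\item[\textbf{A3.}] For some $q\in(1,2]$,
\[
\int\nrm{y-m(x)}^{-q}\mu_{x'}(dy)\le C,\qquad x\in\X,\ |x'-x|\le r.
\]
\item[\textbf{A4.}] The kernel $K$ is bounded, compactly supported, possibly signed, and $\int K=1$. If $\X$ is infinite, $K$ is also Lipschitz.
\item[\textbf{A5.}] For some $\beta>0$, the vector $B_t(x)=\E[K_t(X-x)U(Y-m(x))]$ satisfies $\nrm{B_t(x)}\le Ct^\beta$ for all $x\in\X$ and all small $t$.
\end{itemize}

\begin{rem}\label{rem:ass}
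We check in Section \ref{sec:ass} that the hypotheses of the central limit theorem of \citet{CCZ12} imply \assm1--\assm5 with $d=1$, $\X=\{x\}$ and $q=2$. The exponent $b$ may be arbitrarily small and plays no role in the choice of the tuning parameters.

The function $x'\mapsto p(x')\int U(y-m(x))\mu_{x'}(dy)$ vanishes at $x'=x$. By Taylor's formula, \assm5 holds if this function is of H\"older class $C^\beta$ near $x$, uniformly in $x$, and the moments of $K$ of orders $1,\dots,\lceil\beta\rceil-1$ vanish. For $\beta>2$ such a kernel must take negative values.
\end{rem}

We write $\Xi_n=O_*(u_n)$ if for every $D>0$ there is a $C$ such that $\PP(|\Xi_n|>Cu_n)\le Cn^{-D}$ for all $n\ge2$. This implies $\Xi_n=O(u_n)$ almost surely. The first two results concern the algorithm before averaging.

\begin{thm}\label{thm:cv}
Under \assm1--\assm4, for all $\delta,D>0$,
\[
\PP\Big(\sup_{x\in\X}\nrm{Z_n(x)-m(x)}>\delta\Big)=O(n^{-D}).
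\]
In particular, $Z_n\to m$ uniformly on $\X$, almost surely.
\end{thm}

\begin{prop}\label{prop:rate}
Under \assm1--\assm5,
\[
\sup_{x\in\X}\nrm{Z_n(x)-m(x)}=O_*(\rho_n),\qquad \rho_n:=\sqrt{\gamma_nh_n^{-d}\ln(n+1)}+h_n^\beta .
\]
\end{prop}

Only \eqref{steps} is needed here. The series $\sum\gamma_n^2h_n^{-d}$ and $\sum\gamma_nh_n^\beta$, which \citet{CCZ12} assume to converge, may both diverge. For the averaged algorithm, define
\begin{gather*}
\Gamma(x)=p(x)\int A(y-m(x))\,\mu_x(dy),\qquad
\Sigma(x)=p(x)\Big(\int K^2\Big)\int U(y-m(x))^{\otimes2}\mu_x(dy),\\
V(x)=\frac{\Gamma(x)^{-1}\Sigma(x)\Gamma(x)^{-1}}{1+dh},\qquad
\overline B_n(x)=\frac1n\sum_{k=1}^n\Gamma(x)^{-1}B_{h_k}(x).
\end{gather*}
The inverse of $\Gamma(x)$ is bounded, by Lemma \ref{lem:reg}. We can now state the main theorem.

\begin{thm}\label{thm:main}
Assume \assm1--\assm5, and
\begin{equation}\label{cond}
q(\gamma-dh)>1-dh,\qquad h\ge\frac1{2\beta+d}.
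\end{equation}
There is a $c>0$ such that
\begin{equation}\label{bahadur}
\sup_{x\in\X}\Big\|\Zbar_n(x)-m(x)-\frac1n\sum_{k=1}^nK_{h_k}(X_k-x)\,\Gamma(x)^{-1}U(Y_k-m(x))\Big\|=O_*\Big(\frac{n^{-c}}{\sqrt{N_n}}\Big).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] For every $x\in\X$,
\[
\sqrt{N_n}\,\big(\Zbar_n(x)-m(x)-\overline B_n(x)\big)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,V(x)).
\]
If $h>1/(2\beta+d)$, then $\sqrt{N_n}\,\overline B_n(x)\to0$. If $h=1/(2\beta+d)$, $\nu=0$ and $t^{-\beta}B_t(x)\to B(x)$ as $t\to0$, then $\sqrt{N_n}\,\overline B_n(x)\to c_h^{\beta+d/2}\Gamma(x)^{-1}B(x)/(1-\beta h)$.
\item[(b)] If $h=\nu=1/(2\beta+d)$, then
\[
\sup_{x\in\X}\nrm{\Zbar_n(x)-m(x)}=O_*\big((\ln n/n)^{\beta/(2\beta+d)}\big).
\]
\end{itemize}
\end{thm}

The rate in (b) is the one that \citet{Sto82} showed to be optimal for real regression functions of smoothness $\beta$. Whatever $q>1$ and $h<1/d$, the first condition in \eqref{cond} holds when $\gamma$ is close enough to $1$.

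\begin{rem}
For $d=1$ and $q=2$, this condition reads $2\gamma-h>1$. Theorem 2.3 of \citet{CCZ12} is thus the case $\X=\{x\}$, $\nu=0$, $h>1/(2\beta+1)$ of (a). In the April 2012 version of that paper the factor $p(x)$ is missing from the displayed formula for $\Gamma$; the operator used in its proof is the Hessian of the criterion, as here. Its H\"older condition on $p$ forces $\beta\le1$, so its normalization is always $o(n^{1/3})$.

If $\sup_x\nrm{Z_1(x)}$ is only almost surely finite, we may replace $Z_1$ by $0$ when this supremum exceeds $M$, and let $M\to\infty$. The almost sure bounds and (a) therefore remain true.
\end{rem}

Our last result describes the law of the maximal deviation
\[
M_n=\sqrt{N_n}\,\sup_{x\in\X}\nrm{\Zbar_n(x)-m(x)},
\]
in the spirit of \citet{BR73}. Put
\[
\widetilde K(u)=\frac{\int K(s)K(s+u)\,ds}{\int K^2},\qquad \mathcal R(u)=(1+dh)\int_0^1t^{dh}\,\widetilde K(t^hu)\,dt .
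\]
The function $\mathcal R$ is a mixture of correlation functions. Let $(\mathcal G_i)$ be independent centered stationary Gaussian fields on $\R^d$ with covariance $\mathcal R$, and let $(e_i)$ be an orthonormal basis of $H$. Set
\[
G_n(x)=\sum_i\mathcal G_i(x/h_n)\,V(x)^{1/2}e_i,\qquad M_n^G=\sup_{x\in\X}\nrm{G_n(x)},
\]
where $G_n$ is taken continuous.

To avoid estimating $V$, we use the recursive bootstrap of \citet{FXY18}. Let $(W_n)$ be independent, uniform on $\{0,2\}$, and independent of the data and of $Z_1$. Let $\Zbar^*_n$ be the output of \eqref{algo} with $W_n\gamma_n$ in place of $\gamma_n$, and put
\[
M_n^*=\sqrt{N_n}\,\sup_{x\in\X}\nrm{\Zbar_n^*(x)-\Zbar_n(x)}.
\]
Denote by $\PP^*$ the probability given the data and $Z_1$. For a fixed $\alpha\in(0,1)$, let $t_n^*$ be the $(1-\alpha)$-quantile of $M_n^*$ under $\PP^*$.

\begin{thm}\label{thm:tube}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $\X$ is a box with non-empty interior, that $h>1/(2\beta+d)$ and that $\nu=0$. There are $c,C>0$ such that
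\[
\sup_t\big|\PP(M_n\le t)-\PP(M_n^G\le t)\big|\le Cn^{-c}.
\]
With probability at least $1-C/n$, the same bound holds with $\PP^*(M_n^*\le t)$ in place of $\PP(M_n\le t)$. Finally,
\begin{equation}\label{cover}
\PP\Big(\nrm{\Zbar_n(x)-m(x)}\le t_n^*/\sqrt{N_n}\ \text{ for all }x\in\X\Big)=1-\alpha+O(n^{-c}).
\end{equation}
\end{thm}

No condition on the eigenvalues of $V(x)$ is required, and no operator is stored or inverted. We have not tried to optimize the exponents $c$.

\section{Examples}

\subsection{A location and scale model}

Let $Y=f(X)+\sigma(X)\varepsilon$ with $\varepsilon=\Theta\varepsilon_0$. Here $X,\Theta,\varepsilon_0$ are independent, $\varepsilon_0$ is centered Gaussian with a covariance of infinite rank, and $\Theta\ge1$ has a finite moment of some positive order. The response need not be integrable. Suppose that $p>0$, $\sigma>0$ and $f$ are of class $C^\beta$ near $\X$. Then \assm1 and \assm2 hold, and $m=f$ by symmetry.

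The projection of $\varepsilon$ on $l+1$ principal axes of $\varepsilon_0$ has a bounded density. Hence $\sup_z\E\nrm{\varepsilon+z}^{-l}<\infty$ for every $l$, and \assm3 holds with $q=2$. By \eqref{deriv} and \eqref{g1} below, $\Psi(z)=\E U(\varepsilon+z)$ is a uniform limit of functions whose derivatives of each order are uniformly bounded, so it is smooth with bounded derivatives. The function of Remark \ref{rem:ass} is
\[
x'\mapsto p(x')\,\Psi\big((f(x')-f(x))/\sigma(x')\big),
\]
so \assm5 holds for a kernel of the appropriate order.

A Brownian motion in $L^2[0,1]$ given its integral, whose discretization is simulated by \citet{CCZ12}, fits this model for every $\beta$. With a symmetric kernel, $h=1/5$, $\nu=0$ and $3/5<\gamma<1$, we get asymptotic normality at the rate $n^{-2/5}$. Kernels of higher order give rates arbitrarily close to $n^{-1/2}$.

\subsection{Responses in the plane}

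When $H=\R^2$, the hypothesis $\sup_z\int\nrm{y-z}^{-2}\mu_x(dy)<\infty$ of \citet{CCZ12} is never satisfied, as one sees by integrating in $z$ over a large disc. By contrast, uniformly bounded conditional densities give \assm3 for all $q<2$, which covers the whole range $2\gamma-dh>1$. The plane also contains examples showing that the threshold in \eqref{cond} cannot be lowered, for any $q$.

\begin{prop}\label{prop:sharp}
Let $q\in(1,2]$, let $K$ satisfy \assm4, and assume \eqref{steps} with $\nu=0$. Suppose that $q(\gamma-dh)<1-dh$, or that $q=2$ and equality holds. There is a law on $\R^d\times\R^2$ satisfying \assm1--\assm3 with $\X=\{0\}$, and with $B_t(0)=0$ for all $t$, such that, for $Z_1=0$, the sequence $\sqrt{N_n}(\Zbar_n(0)-m(0))$ does not converge in law to $\mathcal N(0,V(0))$. If the inequality is strict, its norm tends to infinity in probability.
\end{prop}

For $q=2$, the condition $2\gamma-dh>1$ is therefore necessary and sufficient for (a) to hold for all admissible laws. We do not settle the case of equality when $q<2$.

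\section{Proofs}

\begin{notation}
The positive constants $c,C$ may change from line to line and do not depend on $n$, $k$ or $x$. The argument $x$ is often omitted. We put
\[
v_k=Y_k-m(x),\qquad T_k=Z_k(x)-m(x),\qquad w_k=W_kK_{h_k}(X_k-x),\qquad a_k=\gamma_kh_k^{-d}.
\]
Up to \eqref{lin}, $W_k$ is either the constant $1$ or the bootstrap multiplier, so that both algorithms are treated together. The filtration is $\mathcal F_k=\sigma(X_l,Y_l,W_l:l\le k)$, and $k_0$ is a large deterministic integer. We have $|w_k|\le Ch_k^{-d}$, $\nrm{T_k}\le Ck$, and $\E|w_k|\le C$ for $k\ge k_0$. Note that $a_k$ and $\rho_k$ decay polynomially.
\end{notation}

\subsection{About the assumptions}\label{sec:ass}

For $\rho>0$, let
\[
|v|_\rho=(\rho^2+\nrm v^2)^{1/2},\qquad U_\rho(v)=\frac v{|v|_\rho},\qquad A_\rho(v)=\D U_\rho(v)=\frac{\Id-U_\rho(v)^{\otimes2}}{|v|_\rho},\qquad \psi_\rho(v)=\frac{\rho^2}{|v|_\rho^2}.
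\]
These smoothed quantities appear only in the analysis. Differentiation gives
\begin{equation}\label{deriv}
\nrm{\D^lU_\rho(v)}\le C_l|v|_\rho^{-l},
\end{equation}
and shows that $U_\rho$ and $\psi_\rho$ are $\rho^{-1}$-Lipschitz.

\begin{lem}
For $v,t\in H$ and $q\in(1,2]$,
\begin{align}
\nrm{U(v)-U_\rho(v)}&\le\psi_\rho(v)\le\rho^q|v|_\rho^{-q},\label{g1}\\
\nrm{A(v)-A_\rho(v)}&\le2\rho^{q-1}\nrm v^{-q}\qquad(v\neq0),\label{g2}\\
\nrm{U(v-t)-U_\rho(v)+A_\rho(v)t}&\le C(\rho+\nrm t)^q|v|_\rho^{-q}.\label{g3}
\end{align}
\end{lem}

\begin{proof}
Put $s=\nrm v/|v|_\rho$. The left side of \eqref{g1} is at most $1-s\le1-s^2=\psi_\rho(v)$. The eigenvalues of $\nrm v(A(v)-A_\rho(v))$ are $1-s$ and $s^3-s$. Their moduli are at most $2\psi_\rho(v)\le2(\rho/\nrm v)^{q-1}$, which gives \eqref{g2}.

Let $\theta=(\rho+\nrm t)/|v|_\rho$. If $\theta\ge1/2$, the left side of \eqref{g3} is at most $2+\theta\le10\theta^q$. Otherwise $|\cdot|_\rho\ge|v|_\rho/2$ on the segment $[v-t,v]$. Then \eqref{g1} at $v-t$ and Taylor's formula for $U_\rho$ give the bound $C\theta^2\le C\theta^q$.
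\end{proof}

\citet{CCZ12} assume that no $\mu_x$ is carried by a line, that $p$ and $x\mapsto\mu_x$ are $\beta$-H\"older, the latter for the quadratic Wasserstein distance $\mathcal W_2\ge\mathcal W$, and that $\int\nrm{y-z}^{-2}\mu_x(dy)\le C$ for all $x,z$. Their kernel is a bounded density with compact support. At a point where $p(x)>0$, this gives \assm1--\assm4. From $\nrm{U(v)-U(v')}\le2\nrm{v-v'}/\nrm v$ and the Cauchy--Schwarz inequality we get
\[
\Big\|\int U(y-m(x))\,\mu_{x'}(dy)\Big\|\le C\mathcal W_2(\mu_x,\mu_{x'}),
\]
and \assm5 follows.

\subsection{First properties}

Let $\Phi(x,z)=-p(x)\int U(y-z)\mu_x(dy)$. As $\mu_x$ has no atom, this is the gradient of a convex function of $z$, and it vanishes at $m(x)$.

\begin{lem}\label{lem:reg}
Assume \assm1--\assm4.
\begin{itemize}
\item[(i)] There is a $\lambda>0$ such that $2\lambda\Id\le\Gamma(x)\le C\Id$ on $\X$. The maps $m$, $\Gamma$, $\Sigma$ and $V^{1/2}$ are H\"older on $\X$, respectively for the norm of $H$ and the operator, trace and Hilbert--Schmidt norms.
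\item[(ii)] Let $x,x'\in\X$, and let $x',x''$ be within distance $\ep\le r/2$ of $x$. There is a coupling $(Y,Y'')$ of $\mu_x$ and $\mu_{x''}$ such that $v=Y-m(x)$ and $v''=Y''-m(x')$ satisfy
\[
\E\nrm{U(v)-U(v'')}+\E\nrm{A(v)-A(v'')}\le C\ep^c.
\]
\item[(iii)] For $\delta>0$, $\kappa_\delta:=\inf\{\scal{U(t),\Phi(x,m(x)+t)}:x\in\X,\ \nrm t\ge\delta\}>0$.
\item[(iv)] As $\rho\to0$, $\omega(\rho):=\sup_{x\in\X,z\in H}\int\psi_\rho(y-z)\mu_x(dy)\to0$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\Gamma(x)=p(x)(\trace(P)\Id-P)$, where $P=\int\nrm{y-m}^{-1}U(y-m)^{\otimes2}\mu_x(dy)$. This operator is nonnegative, has bounded trace by \assm3, and has rank at least two by \assm1. So the bottom $\lambda(x)$ of the spectrum of $\Gamma(x)$ is positive. Letting $\rho\to0$ in \eqref{g3} gives
\begin{equation}\label{taylor}
\nrm{\Phi(x,m(x)+t)-\Gamma(x)t}\le C\nrm t^q .
\end{equation}
Since $s\mapsto\scal{u,\Phi(x,m(x)+su)}$ is nondecreasing for each $u$, it follows that
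\begin{equation}\label{drift}
\scal{U(t),\Phi(x,m(x)+t)}\ge\tfrac12\lambda(x)\min\big(\nrm t,c\lambda(x)^{1/(q-1)}\big).
\end{equation}
For $x,x'\in\X$ with $|x-x'|\le r$, compare the integrals of $U(\cdot-m(x'))$ under $\mu_x$ and $\mu_{x'}$, the second of which is zero. Passing through $U_\rho$ with $\rho=|x-x'|^{b/2}$, we get
\begin{equation}\label{score}
\nrm{\Phi(x,m(x'))}\le C\rho^q+C\rho^{-1}|x-x'|^b\le C|x-x'|^{b/2}.
\end{equation}
By \eqref{drift}, $m$ is continuous.

By \eqref{deriv}--\eqref{g2} and \assm3, a nearly optimal coupling for $\mathcal W$ makes the left side in (ii) at most
\begin{equation}\label{coupl}
C\rho^{q-1}+C\rho^{-2}\big(\ep^b+\nrm{m(x)-m(x')}\big),\qquad 0<\rho\le1.
\end{equation}
Hence $\Gamma$ is continuous, and $\inf_\X\lambda(x)>0$. Now \eqref{drift} gives (iii), and with \eqref{score} it shows that $m$ is H\"older. Taking for $\rho$ a small power of $\ep$ in \eqref{coupl} gives (ii). So $\Gamma$ is H\"older, and $\Sigma$ and $V$ are H\"older in trace norm. For $V^{1/2}$ we use the inequality $\nrm{V^{1/2}-V'^{1/2}}_{\rm HS}^2\le\nrm{V-V'}_{\rm tr}$ of \citet{PS70}.

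Finally, the squared $\mu_x$-mass of any ball of radius $s$ is at most
\[
\iint\big(2-\nrm{y-y'}/(2s)\big)_+\,\mu_x(dy)\mu_x(dy').
\]
This is continuous in $x$ and decreases to $0$ with $s$, hence uniformly by Dini's theorem. Since $\psi_\rho(v)\le\rho+\mathbf 1\{\nrm v\le\sqrt\rho\}$, (iv) follows.
\end{proof}

Call a family $(d_k(x))_{k\le n}$ \emph{regular} if $\X$ is finite, or if $\nrm{d_k(x)-d_k(x')}\le n^C|x-x'|^c$ on $\X$.

\begin{lem}\label{lem:conc}
Let $(d_k(x))_{k\le n}$ be a regular family of martingale differences in a separable Hilbert space. Suppose that $\nrm{d_k(x)}\le u$ and $\sum_k\E[\nrm{d_k(x)}^2\mid\mathcal F_{k-1}]\le\sigma^2$, where $u\ge n^{-C}$ and $\sigma$ are deterministic. Then
\[
\sup_{x\in\X}\max_{l\le n}\Big\|\sum_{k\le l}d_k(x)\Big\|=O_*\big(\sigma\sqrt{\ln n}+u\ln n\big).
\]
This holds simultaneously for any $n^C$ such families.
\end{lem}

\begin{proof}
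For fixed $x$, the maximum exceeds $t$ with probability at most $2\exp(-t^2/(2\sigma^2+2ut/3))$, by Theorem 3.4 of \citet{Pin94}. Take a union bound over the families and over an $n^{-C'}$-net of $\X$, with $C'$ large.
\end{proof}

The families to which we apply this lemma never involve the iterates. They depend on $x$ through $w_k$, $\Gamma^{-1}$, and the functions $U_\rho$, $A_\rho$, $|\cdot|_\rho^{-1}$, $|\cdot|_\rho^{-q}$ evaluated at $v_k$, with $\rho\ge n^{-C}$. All of these have bounds and H\"older constants at most $n^C$. This property is preserved by expectations, Lipschitz maps, sums of $n$ terms, products of a bounded number of terms, and products of $n$ contractions. The families are therefore regular, and we shall not repeat it.

For $\tau\in(0,1)$, a \emph{block} is an integer interval $[i,j)$ such that $\tau_{ij}:=\sum_{i\le k<j}\gamma_k\in[\tau,2\tau]$. If $\gamma_l\le\tau$, cutting $[l,n)$ backwards from $n$ produces consecutive blocks, preceded by a piece on which $\sum\gamma_k<\tau$. For $l\le n/2$ and $n$ large, there are at least $cn^{1-\gamma}$ blocks.

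\subsection{Uniform almost sure convergence}

We prove Theorem \ref{thm:cv}. The argument combines the blocks of the differential equation method \citep{KC78} with the uniformity of weak convergence over equicontinuous classes \citep{Rao62}. Let $\theta=(1-\gamma)/2$.

\paragraph{Step 1 --- A law of large numbers on blocks.}
Fix $\tau,\eta,\rho\in(0,1)$. We claim that, with probability $1-O(n^{-D})$,
\begin{equation}\label{lln}
\Big\|\sum_{i\le k<j}\gamma_kw_kg(Y_k)-\tau_{ij}\,p(x)\int g\,d\mu_x\Big\|\le\eta\tau
\end{equation}
for all $x\in\X$, all blocks in $[n^\theta,n)$, and all $\rho^{-1}$-Lipschitz maps $g$, with values in $H$ or $\R$, that are bounded by $1$. The same holds with $|w_k|$ and $p(x)\int|K|$ in place of $w_k$ and $p(x)$.

By \assm2, the family $(\mu_x)_{x\in\X_r}$ is weakly compact, hence tight. Given $\ep>0$, there is thus a finite Borel partition $E_0,\dots,E_L$ of $H$ such that $\mu_x(E_0)\le\ep$ on $\X_r$ and the other cells have diameter at most $\ep$. Apply Lemma \ref{lem:conc} to the centered versions of $\gamma_kw_k\mathbf 1_{E_s}(Y_k)$ and $\gamma_k|w_k|\mathbf 1_{E_s}(Y_k)$, with $u=\sigma^2=Ca_i$. All their sums over blocks are $O_*(n^{-c})$.

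Each $g$ is within $\ep/\rho+\mathbf 1_{E_0}$ of a function that is constant on the cells and bounded by $1$. So the sum in \eqref{lln} is within $C\tau\ep/\rho+O_*(n^{-c})$ of its mean, uniformly in $g$. By \assm2, $\E[w_kg(Y_k)]=p(x)\int g\,d\mu_x+O(h_k^b/\rho)$. Choosing $\ep$ small proves the claim. The proof for $|w_k|$ is identical.

\paragraph{Step 2 --- Descent along a block.}
Work on this event. With $g=1$ we get $\sum_{i\le k<j}\gamma_k|w_k|\le C_0\tau$, where $C_0$ does not depend on $\tau,\eta,\rho$. Hence $\nrm{Z_k-Z_i}\le C_0\tau$ for $i\le k\le j$, and by \eqref{g1},
\[
\nrm{U(Y_k-Z_k)-U_\rho(Y_k-Z_i)}\le\psi_\rho(Y_k-Z_i)+2C_0\tau/\rho.
\]
Since \eqref{lln} holds for all $g$ at once, we may use it with $\psi_\rho(\cdot-Z_i)$ and $U_\rho(\cdot-Z_i)$. This yields
\[
\nrm{Z_j-Z_i+\tau_{ij}\Phi(x,Z_i)}\le C\tau\big(\omega(\rho)+\eta+\tau/\rho\big).
\]
Recall that $\nrm{t+s}\le\nrm t+\scal{U(t),s}+\nrm s^2/(2\nrm t)$. If $\nrm{T_i}\ge\delta$, we obtain
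\[
\nrm{T_j}\le\nrm{T_i}-\kappa_\delta\tau+C\tau\big(\omega(\rho)+\eta+\tau/\rho+\tau/\delta\big).
\]
Choose $\rho$ and $\eta$, and then $\tau$, so small that the last term is at most $\kappa_\delta\tau/2$ and that $C_0\tau\le\delta$. Then, for every block and every $x$,
\[
\nrm{T_j}\le\max\big(2\delta,\nrm{T_i}-\kappa_\delta\tau/2\big).
\]
The first block starts at some $i\le2n^\theta$, where $\nrm{T_i}\le Cn^\theta$, and there are at least $cn^{2\theta}$ blocks. So $\sup_x\nrm{T_n}\le2\delta$ for large $n$. \qed

\subsection{Proof of Proposition \ref{prop:rate}}

As \citet{MPS09} do for the conditional mean, we compare the algorithm with an unobservable linear recursion. Ours is smoothed at the scale $\rho_k$ of the error, which makes it regular in $x$.

\paragraph{Step 1 --- Decomposition of the algorithm.}
Put
\[
\xi_k=w_kU_{\rho_k}(v_k),\qquad A_k=w_kA_{\rho_k}(v_k),\qquad \Gamma_k=\E A_k,\qquad g_k=|w_k|\,|v_k|_{\rho_k}^{-q}.
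\]
By \eqref{g3},
\[
T_{k+1}=T_k+\gamma_k(\xi_k-A_kT_k+\Delta_k),\qquad \nrm{\Delta_k}\le Cg_k(\rho_k+\nrm{T_k})^q .
\]
For $k\ge k_0$, assumptions \assm3 and \assm5, inequalities \eqref{g1} and \eqref{g2}, and Lemma \ref{lem:reg}(ii) give
\begin{equation}\label{means}
\E g_k\le C,\qquad \nrm{\E\xi_k}\le C(h_k^\beta+\rho_k^q)\le C\rho_k,\qquad \nrm{\Gamma_k-\Gamma}\le Ck^{-c}.
\end{equation}
As $\Gamma_k$ is self-adjoint, we may assume that $\nrm{\Id-\gamma_k\Gamma_k}\le1-\lambda\gamma_k$ for $k\ge k_0$. Let $L_k=0$ for $k\le k_0$, and $L_{k+1}=(\Id-\gamma_k\Gamma_k)L_k+\gamma_k\xi_k$ for $k\ge k_0$. The difference $R_k=T_k-L_k$ satisfies
\begin{equation}\label{recR}
R_{k+1}=R_k-\gamma_kA_kR_k-\gamma_k(A_k-\Gamma_k)L_k+\gamma_k\Delta_k .
\end{equation}
We shall prove the following two bounds, which imply the proposition:
\begin{equation}\label{strong}
\sup_x\nrm{L_n}=O_*(\rho_n),\qquad \sup_x\nrm{R_n}=O_*(\rho_n^q).
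\end{equation}

\paragraph{Step 2 --- The linear recursion.}
Let $\Pi_{k,j}=(\Id-\gamma_{j-1}\Gamma_{j-1})\cdots(\Id-\gamma_{k+1}\Gamma_{k+1})$, with $\Pi_{k,k+1}=\Id$. Its norm is at most $\pi_{k,j}=\prod_{k<l<j}(1-\lambda\gamma_l)$, and by telescoping
\begin{equation}\label{tele}
\sum_{k_0\le k<j}\gamma_k\pi_{k,j}\le1/\lambda,\qquad\sum_{j>k}\gamma_j\pi_{k,j}\le1/\lambda .
\end{equation}
We have $L_n=\sum_{k_0\le k<n}\gamma_k\Pi_{k,n}\xi_k$. The terms with $k<n/2$ contribute $O(n\exp(-cn^{1-\gamma}))$. The sum of the others has mean $O(\rho_n)$, by \eqref{means} and \eqref{tele}. Lemma \ref{lem:conc} applies to its centered part with $u=\sigma^2=Ca_n$. Since $a_n\ln n\le\rho_n^2$, the first bound in \eqref{strong} follows.

\paragraph{Step 3 --- Four estimates on blocks.}
Write $\rho=\rho_n$ and $a=a_n$. These are comparable with $\rho_k$ and $a_k$ for $n/2\le k\le n$. Fix $D$ and $\tau$. We claim that with probability $1-O(n^{-D})$, for all $x$ and all blocks $[i,j)\subset[n/2,n)$,
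\begin{gather}
\sum_{i\le k<j}\gamma_k\nrm{A_k}\le C_1\tau,\qquad
\Big\|\sum_{i\le k<j}\gamma_kA_k-\tau_{ij}\Gamma\Big\|\le\tau^2,\label{b12}\\
\sum_{i\le k<j}\gamma_kg_k\le C,\qquad
\max_{l\le j}\Big\|\sum_{i\le k<l}\gamma_k(A_k-\Gamma_k)L_k\Big\|\le C\rho^q,\label{b34}
\end{gather}
where $C_1$ depends neither on $\tau$ nor on $D$.

Put $\alpha_k=w_k/|v_k|_{\rho_k}$. Then $\nrm{A_k}\le|\alpha_k|$, and $A_k$ is $\alpha_k\Id$ minus an operator of Hilbert--Schmidt norm at most $|\alpha_k|$. By \assm3,
\[
\E|\alpha_k|\le C,\qquad\gamma_k|\alpha_k|\le Ca/\rho,\qquad\gamma_k^2\E\alpha_k^2\le C\gamma_ka\rho^{q-2}.
\]
Apply Lemma \ref{lem:conc} to $\gamma_k|\alpha_k|$ and to the two parts of $\gamma_kA_k$, after centering. The deviations are
\[
O_*\big((a\rho^{q-2}\ln n)^{1/2}+a\rho^{-1}\ln n\big)=O_*(\rho^{q/2}).
\]
With \eqref{means}, this gives \eqref{b12}. For $\gamma_kg_k$ we may take $u=\sigma^2=Ca\rho^{-q}\le C/\ln n$, which gives the first part of \eqref{b34}.

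For the second part, replace $L_k$ by its projection on the ball of radius $C\rho$. By Step 2, for $C$ large this changes nothing outside an event of probability $O(n^{-D})$. The projection is $\mathcal F_{k-1}$-measurable, so the summands are martingale differences. Their bounds $u$ and $\sigma$ are those found for $\gamma_k\alpha_k$, multiplied by $C\rho$. The sums are thus $O_*(\rho^{1+q/2})$, and $1+q/2\ge q$.

\paragraph{Step 4 --- Contraction of the remainder.}
Fix $\tau\le1/2$ such that $C_1\tau\le1/4$, $2\tau\sup_x\nrm\Gamma\le1$ and $(2C_1^2+5)\tau\le\lambda$. Let $\delta>0$. By Theorem \ref{thm:cv} and Step 2, we may add to the event of Step 3 the requirements $\nrm{T_k}\le\delta$ and $\nrm{L_k}\le C\rho\le\delta$, for all $x$ and $n/2\le k\le n$. The rest of the argument is deterministic.

Consider a block, and let $R^\sharp=\max_{i\le l\le j}\nrm{R_l}\le2\delta$. On this block,
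\[
(\rho_k+\nrm{T_k})^q\le C(\rho^q+\delta^{q-1}R^\sharp).
\]
By \eqref{b34}, the partial sums of the last two terms of \eqref{recR} are together bounded by $C_2(\rho^q+\delta^{q-1}R^\sharp)$, where $C_2$ does not depend on $\delta$. Choose $\delta$ with $C_2\delta^{q-1}\le\tau^2$, and put $F=C_2\rho^q+\tau^2R^\sharp$. For $i\le l\le j$,
\[
\nrm{R_l-R_i}\le C_1\tau R^\sharp+F,\qquad\text{whence}\qquad R^\sharp\le2\nrm{R_i}+2C_2\rho^q .
\]
Now sum \eqref{recR} over the block, writing $A_kR_k=A_kR_i+A_k(R_k-R_i)$. By \eqref{b12},
\begin{align*}
\nrm{R_j}&\le(1-2\lambda\tau+\tau^2)\nrm{R_i}+C_1\tau(C_1\tau R^\sharp+F)+F\\
&\le\big(1-2\lambda\tau+(2C_1^2+5)\tau^2\big)\nrm{R_i}+C\rho^q\le(1-\lambda\tau)\nrm{R_i}+C\rho^q .
\end{align*}
Iterating over at least $cn^{1-\gamma}$ blocks gives $\nrm{R_n}\le C\rho^q$ for all $x$. This proves \eqref{strong}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

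The second condition in \eqref{cond} gives $2q\beta h>1-dh$. Together with the first, it yields
\begin{equation}\label{small}
\rho_n^q\le Cn^{-c}N_n^{-1/2}.
\end{equation}
The sequence $\rho_k^q$ is regularly varying with index larger than $-1$, so $n^{-1}\sum_{k\le n}\rho_k^q\le C\rho_n^q$. Call a quantity \emph{negligible} if its supremum over $\X$ is $O_*(n^{-c}N_n^{-1/2})$ for some $c>0$.

\paragraph{Step 1 --- The remainder.}
For $k\le n^{1/4}$ use $\nrm{R_k}\le Ck$. For larger $k$ use \eqref{strong} and a union bound. We get $n^{-1}\sum_{k\le n}\sup_x\nrm{R_k}=O_*(n^{-1/2}+\rho_n^q)$, which is negligible.

\paragraph{Step 2 --- Averaging the linear recursion.}
This step is a quantitative form of Lemma 1 of \citet{PJ92}. We have
\[
\sum_{j\le n}L_j=\sum_{k=k_0}^nQ_{k,n}\xi_k,\qquad Q_{k,n}=\gamma_k\sum_{j=k+1}^n\Pi_{k,j}.
\]
Since $\gamma_j\Gamma_j\Pi_{k,j}=\Pi_{k,j}-\Pi_{k,j+1}$,
\[
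\Gamma Q_{k,n}-\Id=\sum_{j=k+1}^n(\gamma_k\Gamma-\gamma_j\Gamma_j)\Pi_{k,j}-\Pi_{k,n+1}.
\]
Let $\gamma'=(1+\gamma)/2$. For $j\le k+k^{\gamma'}$ we have $\nrm{\gamma_k\Gamma-\gamma_j\Gamma_j}\le C\gamma_jk^{-c}$, and \eqref{tele} applies. For larger $j$ we have $j-k\ge cj^{\gamma'}$, so that $\pi_{k,j}\le C\exp(-cj^{\gamma'-\gamma})$. Therefore
\[
\nrm{Q_{k,n}-\Gamma^{-1}}\le C\big(k^{-c}+\mathbf 1\{k>n-n^{\gamma'}\}\big).
\]
Consider $n^{-1}\sum_k(Q_{k,n}-\Gamma^{-1})\xi_k$. Its mean is negligible, because $\nrm{\E\xi_k}\le CN_k^{-1/2}\ln^C(k+1)$ by \eqref{cond} and \eqref{means}. Its centered part is negligible by Lemma \ref{lem:conc}, with $u=C/N_n$ and $\sigma^2=Cn^{-c}/N_n$. We have shown, for both algorithms, that
\begin{equation}\label{lin}
\Zbar_n-m-\frac1n\sum_{k=k_0}^n\Gamma^{-1}\xi_k\quad\text{is negligible.}
\end{equation}

\paragraph{Step 3 --- Removing the smoothing.}
From now on $w_k$ and $\xi_k$ are defined without multipliers. By \eqref{g1}, $\nrm{\xi_k-w_kU(v_k)}\le\rho_k^qg_k$. The nonnegative variables $n^{-1}\rho_k^qg_k$ are bounded by $C/N_n$, and their sum has mean $O(\rho_n^q)$. By Lemma \ref{lem:conc} this sum is $O_*(\rho_n^q+\ln n/N_n)$, which is negligible. The terms with $k<k_0$ are $O(1/n)$, and \eqref{bahadur} follows.

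For later use, put
\[
\zeta_k(x)=\frac{\sqrt{N_n}}n\,\Gamma(x)^{-1}\xi_k(x),\qquad S_n=\sum_{k=k_0}^n(\zeta_k-\E\zeta_k),\qquad S_n^*=\sum_{k=k_0}^n(W_k-1)\zeta_k,
\]
where the $W_k$ are the bootstrap multipliers. Then $\nrm{\zeta_k}\le CN_n^{-1/2}$ and $\sum_k\E\nrm{\zeta_k}^2\le C$. From \eqref{small}, \eqref{lin} and $\nrm{\E\xi_k-B_{h_k}}\le C\rho_k^q$ we get
\begin{equation}\label{linS}
\sup_x\big\|\sqrt{N_n}(\Zbar_n-m-\overline B_n)-S_n\big\|+\sup_x\big\|\sqrt{N_n}(\Zbar_n^*-\Zbar_n)-S_n^*\big\|=O_*(n^{-c}).
\end{equation}

\paragraph{Step 4 --- Covariances and conclusion.}
A change of variables, \eqref{g1} and Lemma \ref{lem:reg}(ii) give, in trace norm and uniformly in $x,x'\in\X$,
\[
h_k^d\,\E[\xi_k(x)\otimes\xi_k(x')]=\widetilde K\big((x-x')/h_k\big)\Sigma(x)+O(k^{-c}).
\]
Here the expectation and $\widetilde K((x-x')/h_k)$ both vanish unless $|x-x'|\le Ch_k$. In that case Lemma \ref{lem:reg}(i) gives
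\[
\Gamma(x)^{-1}\Sigma(x)\Gamma(x')^{-1}=(1+dh)V(x)^{1/2}V(x')^{1/2}+O(k^{-c}).
\]
Moreover $\sum_k\nrm{\E\zeta_k}^2\le Ch_n^d$. Hence, still in trace norm,
\begin{equation}\label{cov}
\E[S_n(x)\otimes S_n(x')]=\frac{1+dh}n\sum_{k=1}^n\Big(\frac{h_n}{h_k}\Big)^d\widetilde K\Big(\frac{x-x'}{h_k}\Big)V(x)^{1/2}V(x')^{1/2}+O(n^{-c}).
\end{equation}
For $x=x'$ this tends to $V(x)$. The finite dimensional projections of $S_n(x)$ converge by Lindeberg's theorem. By the convergence in trace norm, the second moment of the remaining coordinates is uniformly small. So $S_n(x)$ converges in law to $\mathcal N(0,V(x))$.

If $h>1/(2\beta+d)$, then $h_k^\beta\le Ck^{-c}N_k^{-1/2}$, and so
\begin{equation}\label{bias}
\sqrt{N_n}\sup_x\nrm{\overline B_n}\le Cn^{-c}.
\end{equation}
If $h=1/(2\beta+d)$, then $n^{-1}\sum_{k\le n}h_k^\beta\sim h_n^\beta/(1-\beta h)$. With \eqref{linS}, this proves (a). Lemma \ref{lem:conc} gives $\sup_x\nrm{S_n}=O_*(\sqrt{\ln n})$, so the uniform error in (b) is $O_*(\sqrt{\ln n/N_n}+h_n^\beta)$, as announced. \qed

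\subsection{Proof of Theorem \ref{thm:tube}}

\paragraph{Step 1 --- A comparison inequality.}
The next lemma adapts to Hilbert norms the smooth maximum and the Slepian--Stein interpolation of \citet{CCK13}.

\begin{lem}\label{lem:comp}
Let $\eta_k=(\eta_{kj})_{j\le J}$, $k\le n$, be independent centered elements of $H^J$, with $\nrm{\eta_{kj}}\le u$ and $\max_j\sum_k\E\nrm{\eta_{kj}}^2\le\sigma^2$. Let $S=\sum_k\eta_k$, let $G$ be centered Gaussian in $H^J$, and put
\[
\Delta=\max_{j,l}\nrm{\E S_j\otimes S_l-\E G_j\otimes G_l}+\max_j\big|\E\nrm{S_j}^2-\E\nrm{G_j}^2\big|.
\]
Let $\ep>0$ and $\vartheta=\ln(eJ)/\ep$. If $u\vartheta\le1$, then for all $t$,
\[
\PP(\max_j\nrm{S_j}\le t)\le\PP(\max_j\nrm{G_j}\le t+3\ep)+C(\vartheta^2\Delta+\vartheta^3u\sigma^2),
\]
with $C$ universal. The same holds with $S$ and $G$ exchanged.
\end{lem}

\begin{proof}
The function $F(z)=\vartheta^{-1}\ln\sum_j\exp(\vartheta|z_j|_\ep)$ satisfies $0\le F(z)-\max_j\nrm{z_j}\le2\ep$. Let $f=\chi((F-t-2\ep)/\ep)$, where $\chi$ is smooth, nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. It suffices to bound $|\E f(S)-\E f(G)|$.

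Let $\pi_j(z)$ be the probability weights proportional to $\exp(\vartheta|z_j|_\ep)$, and let $y_j=U_\ep(z_j)$. Then $\D F[w]=\sum_j\pi_j\scal{y_j,w_j}$ and
\[
\D^2F[w,w]=\sum_j\pi_j\scal{w_j,A_\ep(z_j)w_j}+\vartheta\sum_j\pi_j\scal{y_j,w_j}^2-\vartheta(\D F[w])^2 .
\]
Since $1/\ep\le\vartheta$, it follows that
\begin{equation}\label{d2}
\D^2f[w,w]=\sum_jc_j\nrm{w_j}^2+\sum_{j,l}c_{jl}\scal{y_j,w_j}\scal{y_l,w_l},\qquad\sum_j|c_j|+\sum_{j,l}|c_{jl}|\le C\vartheta^2 .
\end{equation}
Differentiating again, and using \eqref{deriv} and $|\D\pi_j[w']|\le2\vartheta\pi_j\max_l\nrm{w'_l}$, we get
\begin{equation}\label{d3}
|\D^3f[w,w,w']|\le C\vartheta^3\max_l\nrm{w_l'}\sum_j\pi_j\nrm{w_j}^2 .
\end{equation}
Moving each $z_l$ by at most $u$ changes each $\pi_j$ by a factor at most $e^2$.

Take $G$ independent of $(\eta_k)$, and let primes denote independent copies. Put $z=\sqrt s\,S+\sqrt{1-s}\,G$ and $z^k=z-\sqrt s\,\eta_k$. By Gaussian integration by parts,
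\[
2\frac d{ds}\E f(z)=\sum_ks^{-1/2}\,\E\,\D f(z)[\eta_k]-\E\,\D^2f(z)[G',G'] .
\]
Expand the $k$th term around $z^k$, which is independent of $\eta_k$. The term of order zero vanishes, and the next one equals $\E\,\D^2f(z^k)[\eta_k',\eta_k']$. In this last expression replace $z^k$ by $z$. By \eqref{d3}, independence and the stability of the weights, each of the two errors is at most
\[
C\vartheta^3u\sum_j\E\pi_j(z)\,\E\nrm{\eta_{kj}}^2.
\]
Their sum over $k$ is at most $C\vartheta^3u\sigma^2$. What remains is $\E\,\D^2f(z)[S',S']-\E\,\D^2f(z)[G',G']$, whose modulus is at most $C\vartheta^2\Delta$ by \eqref{d2}. Integrate over $s\in(0,1)$.
\end{proof}

\paragraph{Step 2 --- Discretization.}
The function $\mathcal R$ is Lipschitz, equals $1$ at the origin and tends to $0$ at infinity. We have
\[
\E[G_n(x)\otimes G_n(x')]=\mathcal R\big((x-x')/h_n\big)V(x)^{1/2}V(x')^{1/2},
\]
so that $\E\nrm{G_n(x)-G_n(x')}^2\le n^C|x-x'|^c$. By the equivalence of Gaussian moments and Kolmogorov's criterion, $G_n$ has a H\"older version whose H\"older constant has mean at most $n^C$. The sums $S_n$ and $S_n^*$ are regular.

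Take a regular grid $(x_j)_{j\le J}$ in $\X$, with mesh a large negative power of $n$, so that $J\le n^{C_3}$. With probability $1-O(1/n)$, the suprema of $\nrm{S_n}$, $\nrm{S_n^*}$ and $\nrm{G_n}$ are within $1/n$ of their maxima on the grid. For the first two this is deterministic.

\paragraph{Step 3 --- Anti-concentration.}
Let $M^\circ=\max_j\nrm{G_n(x_j)}$. We claim that, for $1/n\le\ep\le1$,
\begin{equation}\label{anti}
\sup_t\PP(|M^\circ-t|\le\ep)\le C\ep\sqrt{\ln n}+Cn^{-c}.
\end{equation}
We use Gaussian concentration and Sudakov's minoration \citep[Chapter 3]{LT91}. Since $\trace V$ is bounded, concentration gives $\E M^\circ\le C\sqrt{\ln n}$. Since $V$ is continuous and non-zero, there are a sub-box and a unit vector $e$ such that $\scal{e,V(x)e}\ge c$ on this sub-box. For a large fixed $\Lambda$, it contains at least $c'h_n^{-d}$ grid points at mutual distances at least $\Lambda h_n$. At these points the covariances of the variables $\scal{e,G_n(x_j)}$ are at most $c/2$. Sudakov's minoration and concentration then give $M^\circ\ge c_1\sqrt{\ln n}$ with probability $1-O(n^{-c})$.

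Now $M^\circ$ is the supremum of $\scal{e,G_n(x_j)}$ over $j$ and over a countable dense set of unit vectors $e$. For each $j$, the supremum restricted to $\scal{e,V(x_j)e}<\eta$ has mean at most $(\trace V(x_j))^{1/2}$. With probability at least $1-1/n$, all these restricted suprema are below $C+\sqrt{2\eta(C_3+1)\ln n}$. Fix $\eta$ so small that this is less than $c_1\sqrt{\ln n}$ for large $n$. Outside an event of probability $O(n^{-c})$, $M^\circ$ is then the supremum of the variables whose variance is at least $\eta$.

By Theorem 3 of \citet{CCK15}, a centered Gaussian vector $(\mathsf g_l)$ with variances $\sigma_l^2\in[\eta,C]$ satisfies
\[
\sup_t\PP(|\max_l\mathsf g_l-t|\le\ep)\le C'\ep\Big(\E\max_l(\mathsf g_l/\sigma_l)+\sqrt{1\vee\ln(1/\ep)}\Big),
\]
where $C'$ depends only on $\eta$ and $C$. This extends to countable families by monotone limits. In our case the expectation is at most $\eta^{-1/2}\E M^\circ$, and \eqref{anti} follows.

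\paragraph{Step 4 --- Conclusion.}
Since $\nu=0$, the scalar factor in \eqref{cov} is a Riemann sum for $\mathcal R((x-x')/h_n)$. The variation of $t\mapsto t^{dh}\widetilde K(t^hu)$ on $[0,1]$ is bounded uniformly in $u$, because $\widetilde K$ is Lipschitz with compact support. The Riemann error is therefore $O(1/n)$. So Lemma \ref{lem:comp} applies to $(S_n(x_j))_j$ and $(G_n(x_j))_j$, with
\[
u=CN_n^{-1/2},\qquad\sigma^2=C,\qquad\Delta\le Cn^{-c}.
\]
Take $\ep=n^{-c_0}$ with $c_0$ small enough. Together with \eqref{linS}, \eqref{bias}, Step 2 and \eqref{anti}, this proves the first assertion.

Under $\PP^*$, the sum $S_n^*$ has independent centered terms, and its covariances are $\sum_k\zeta_k(x_j)\otimes\zeta_k(x_l)$. Apply Lemma \ref{lem:conc}, with $u=\sigma^2=C/N_n$, to these sums in Hilbert--Schmidt norm and to the sums $\sum_k\nrm{\zeta_k(x_j)}^2$. They are all within $O_*(\sqrt{\ln n/N_n})$ of their means. These means are within $Ch_n^d$ of the corresponding moments of $S_n$. So, with probability $1-O(1/n)$, Lemma \ref{lem:comp} applies under $\PP^*$ with parameters of the same order as above. By Markov's inequality, with probability $1-O(1/n)$ the bound \eqref{linS} fails with $\PP^*$-probability at most $1/n$. The second assertion follows like the first.

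Finally, let $t_n(s)$ be the $s$-quantile of $M_n^G$. Let $\ep_n=Cn^{-c}$ bound the two Kolmogorov distances and, as \eqref{anti} allows, the atoms of $M_n^G$. With probability $1-O(1/n)$,
\[
t_n(1-\alpha-\ep_n)\le t_n^*\le t_n(1-\alpha+\ep_n).
\]
Since $|\PP(M_n\le t_n(s))-s|\le2\ep_n$, we obtain \eqref{cover}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

\paragraph{Step 1 --- The law.}
Let $X$ be uniform on $[-1/2,1/2]^d$. Let $Y$ be independent of $X$ and equal to $\Theta e_1$, $-\Theta'e_1$, $\Theta'e_2$ or $-\Theta'e_2$ with probability $1/4$ each, where $\Theta'$ is uniform on $[2,3]$. If $q=2$, put $q'=2$ and take $\Theta$ uniform on $[1,2]$. If $q<2$, choose $q'\in(q,2)$ with $q'(\gamma-dh)<1-dh$, and let $\PP(\Theta\le t)=t^{q'}$ on $[0,1]$. Then $\E U(Y)=0$, so that $m=0$ and $B_t=0$. Assumptions \assm1--\assm3 hold, and $\Gamma$ is diagonal.

Let $\Psi(z)=\E U(Y-z)$, so that $\Psi(z)+\Gamma z=\E[U(Y-z)-U(Y)+A(Y)z]$. Consider the first coordinate of the integrand, for small $z=(z_1,z_2)$. At $Y=\Theta e_1$ it is
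\[
\scal{e_1,U(\Theta e_1-z)}-1\le-\frac{z_2^2}{2\nrm{\Theta e_1-z}^2}.
\]
At $Y=-\Theta'e_1$ it is $z_2^2/(2\Theta'^2)+O(\nrm z^3)$. The two remaining values together contribute a smooth odd function with zero derivative at $0$, which is $O(\nrm z^3)$. Hence, for all small $\varrho$,
\begin{equation}\label{curv}
\scal{e_1,\Psi(z)+\Gamma z}\le-c\varrho^{q'-2}z_2^2+C\varrho^3,\qquad\nrm z\le\varrho .
\end{equation}
For $q=2$ this uses $\E\Theta^{-2}>\E\Theta'^{-2}$. For $q<2$ it follows by keeping only the event $\Theta\le\varrho$ in the first contribution.

As \assm5 holds for every $\beta$, we may take $\rho_k\asymp\sqrt{a_k\ln k}$. By Proposition \ref{prop:rate}, almost surely $\nrm{Z_k}\le C\rho_k$ for large $k$. Since $\nrm{Z_k}\le Ck$, we also have $\E\nrm{Z_k}^2\le C\rho_k^2$. For $k\ge k_0$, the variables $\eta_k=w_kU(Y_k-Z_k)-\Psi(Z_k)$ are martingale differences.

\paragraph{Step 2 --- The second coordinate fluctuates.}
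With $s_k=\scal{e_2,Z_k}$,
\[
\frac{s_{k+1}^2-s_k^2}{\gamma_k}=2s_k\scal{e_2,\Psi(Z_k)}+2s_k\scal{e_2,\eta_k}+\gamma_kw_k^2\scal{e_2,U(Y_k-Z_k)}^2 .
\]
Sum over $n/2\le k\le n$. The left side is at most $s_{n+1}^2/\gamma_n=o(na_n)$. The martingale has variance $O(n\rho_n^2h_n^{-d})=o(n^2a_n^2)$. For large $k$, the last term is at least $\frac12\gamma_kw_k^2\mathbf 1\{Y_k\in\R e_2\}$. The sum of these lower bounds has a mean of order $na_n$ and a variance $O(n\gamma_n^2h_n^{-3d})=o(n^2a_n^2)$. By \eqref{taylor}, $s_k\scal{e_2,\Psi(Z_k)}\ge-Cs_k^2-C\rho_k^{1+q}$, and $\rho_k^{1+q}=o(a_k)$. Therefore, with probability tending to one,
\begin{equation}\label{fluct}
\sum_{n/2\le k\le n}s_k^2\ge cna_n .
\end{equation}

\paragraph{Step 3 --- The first coordinate is biased.}
By the definition of $\eta_k$,
\[
\sqrt{N_n}\,\Gamma\Zbar_n=\frac{\sqrt{N_n}}n\sum_{k\le n}\Big(\eta_k-\frac{Z_{k+1}-Z_k}{\gamma_k}+\big(\Psi(Z_k)+\Gamma Z_k\big)\Big).
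\]
By dominated convergence, the martingale differences $\eta_k-w_kU(Y_k)$ have second moments $o(h_k^{-d})$. So the contribution of the $\eta_k$ converges in law to $\mathcal N(0,\Gamma V\Gamma)$. By Abel summation, the second contribution is almost surely
\[
O\big(\sqrt{N_n}\,\rho_n/(n\gamma_n)\big)=O\big(\sqrt{\ln n/(n\gamma_n)}\big)=o(1).
\]
For the third, use \eqref{curv} with $\varrho=C\rho_k$, then \eqref{fluct} and $\sum_{k\le n}\rho_k^3=o(na_n)$. With probability tending to one, its first coordinate is at most
\[
-c\sqrt{N_n}\,a_n\rho_n^{q'-2}\le-c\,n^{(1-dh-q'(\gamma-dh))/2}(\ln n)^{q'/2-1}.
\]
This tends to $-\infty$ when the inequality in the statement is strict. It is a negative constant when $q=2$ and equality holds. In both cases the conclusion follows. \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.46890(2026)]{VC26}
arXiv:2612.46890 (2026). Minimax-optimal estimation and online inference for varying-coefficient quantile regression. Preprint.

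\bibitem[Bickel and Rosenblatt(1973)]{BR73}
Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.}, 1:1071--1095.

\bibitem[Cardot et~al.(2017)]{CCG17}
Cardot, H., C\'enac, P. and Godichon-Baggioni, A. (2017). Online estimation of the geometric median in Hilbert spaces: nonasymptotic confidence balls. \emph{Ann. Statist.}, 45:591--614.

\bibitem[Cardot et~al.(2012)]{CCZ12}
Cardot, H., C\'enac, P. and Zitt, P.-A. (2012). Recursive estimation of the conditional geometric median in Hilbert spaces. arXiv:1204.3213.

\bibitem[Cardot et~al.(2013)]{CCZ13}
Cardot, H., C\'enac, P. and Zitt, P.-A. (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \emph{Bernoulli}, 19:18--43.

\bibitem[Chaouch and La\"{\i}b(2013)]{CL13}
Chaouch, M. and La\"{\i}b, N. (2013). Nonparametric multivariate $L_1$-median regression estimation with functional covariates. arXiv:1304.4300.

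\bibitem[Chen et~al.(2025)]{CKW25}
Chen, L., Keilbar, G. and Wu, W. B. (2025). Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.

\bibitem[Cheng and De~Gooijer(2007)]{CD07}
Cheng, Y. and De Gooijer, J. G. (2007). On the $u$th geometric conditional quantile. \emph{J. Statist. Plann. Inference}, 137:1914--1930.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819.

\bibitem[Chernozhukov et~al.(2015)]{CCK15}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162:47--70.

\bibitem[Chowdhury and Chaudhuri(2019)]{CC19}
Chowdhury, J. and Chaudhuri, P. (2019). Nonparametric depth and quantile regression for functional data. \emph{Bernoulli}, 25:395--423.

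\bibitem[Fang et~al.(2018)]{FXY18}
Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{J. Mach. Learn. Res.}, 19(78):1--21.

\bibitem[Godichon-Baggioni(2016)]{God16}
Godichon-Baggioni, A. (2016). Estimating the geometric median in Hilbert spaces with stochastic gradient algorithms: $L^p$ and almost sure rates of convergence. \emph{J. Multivariate Anal.}, 146:209--222.

\bibitem[Kemperman(1987)]{Kem87}
Kemperman, J. H. B. (1987). The median of a finite measure on a Banach space. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 217--230. North-Holland.

\bibitem[Kushner and Clark(1978)]{KC78}
Kushner, H. J. and Clark, D. S. (1978). \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

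\bibitem[Liu et~al.(2023)]{LSY23}
Liu, M., Shang, Z. and Yang, Y. (2023). Scalable statistical inference in non-parametric least squares. arXiv:2310.00881.

\bibitem[Mokkadem et~al.(2009)]{MPS09}
Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). Revisiting R\'ev\'esz's stochastic approximation method for the estimation of a regression function. \emph{ALEA}, 6:63--114.

\bibitem[Pinelis(1994)]{Pin94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706.

\bibitem[Polyak and Juditsky(1992)]{PJ92}
Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855.

\bibitem[Powers and St{\o}rmer(1970)]{PS70}
Powers, R. T. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16:1--33.

\bibitem[Ranga~Rao(1962)]{Rao62}
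Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33:659--680.

\bibitem[Stone(1982)]{Sto82}
Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053.

\end{thebibliography}
\end{document}
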